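# Learning Class Covariances from Many Small Outlooks

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple outlook learning, one task is observed in several feature spaces, without corresponding samples. We ask how small the outlooks may be, and how many are then needed, to learn the class covariances up to a common rotation.

The answer rests on an approximate form of Specht's theorem. Two tuples of self-adjoint $d\times d$ contractions are conjugate up to normalized Frobenius error $\epsilon$ once their normalized word traces agree to within $e^{-L}$ up to length $L=\mathrm{poly}(1/\epsilon)\log d$. No eigenvalue gap or genericity is assumed. The order $\log d$ is optimal, whereas exact conjugacy requires length at least $d$.

Fix the number of classes (at least two) and a small error, and assume bounded covariances and a fourth moment bound. We show that $\Theta(\log d)$ samples per class and outlook are necessary and sufficient. With $n$ such samples, $C\log d\le n\le d/\log d$, the required number of outlooks is $(d/n)^{\Theta(\log d)}$. The same holds for Gaussian classes if also $n\le d^{1-\gamma}$ for a fixed $\gamma>0$. These bounds concern sample complexity, not running time.

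## 1 Introduction

Harel and Mannor (2011) introduced learning from multiple *outlooks*. Each outlook represents the same classes in its own feature space, as when several users record the same activities with different sensors. Their algorithm translates and rotates each class to match means and principal directions across outlooks, after which the data can be pooled.

Their sample bound requires each outlook to supply more than $d$ samples per class, where $d$ is the dimension. An outlook of that size can already estimate its own covariances. This leaves open whether pooling can recover the common structure when no outlook can recover it alone.

The answer depends on the structure sought. If each class has its own rotation, the covariances share only their spectra, which a bounded number of moments determine approximately. A map that can be applied to an unlabeled point, however, must use one rotation for all classes. The shared structure then includes the relative positions of the covariances, which have order $d^2$ degrees of freedom.

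We determine the cost of learning this structure when the covariances have bounded norm and the normalized Frobenius error is a small constant. Outlooks of logarithmic size suffice, although each spans a vanishing fraction of its feature space. Smaller outlooks do not suffice in any number. We also find the number of outlooks needed, up to a constant factor in the exponent, for sizes up to $d/\log d$. It is superpolynomial throughout that range.

The main step is a theorem about matrices: traces of words of length $O(\log d)$ approximately determine every tuple of self-adjoint contractions, up to rotation. Its proof combines an entropy argument with a rounding procedure whose loss is independent of the dimension.

## 2 Related work

Specht (1940) proved that word traces determine a matrix up to unitary conjugation. Versions for tuples and for the orthogonal group appear in Procesi (1976), Gerasimova et al. (2011) and Jing (2015). Length $2d^2$ suffices for one matrix (Pearcy, 1962), and bounds on the length of matrix algebras shorten this (Pappacena, 1997; Shitov, 2019). No exact statement holds below length $d$, since $d-1$ power sums do not determine $d$ eigenvalues.

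For one self-adjoint contraction, $k$ moments determine the spectrum to Wasserstein error $O(1/k)$. Kong and Valiant (2017) use this with unbiased cycle statistics, and our estimator follows their plan. For tuples with a prescribed limiting law, Jung (2007) showed that a dimension-independent number of moments suffices exactly when the limiting algebra is amenable. We know of no earlier sublinear length bound for arbitrary tuples.

Approximate conjugacy has also been studied algorithmically, with dimension-dependent error (Allen-Zhu et al., 2018) or, for tensors, under eigenvalue gaps (Chizewer et al., 2026). Marcoux et al. (2025) study operator-norm distances between unitary orbits under amplification, a question related to our Lemma 7.

Estimation from invariants is standard in orbit recovery (Bandeira et al., 2023). Pumir et al. (2019) treat rotated copies of one point cloud, with correspondences. Han et al. (2023) align covariances by permutations. Aliakbarpour et al. (2023) study very few samples per task when the tasks share a representation.

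Our proofs borrow several ideas. Small entropy increments yield almost invariant measures for random walks (Kaimanovich and Vershik, 1983), and almost invariant Hilbert–Schmidt operators are central to Connes (1976). The rounding uses operator Möbius maps (Harris, 1972), their noncommutative power series (Popescu, 1989), and truncation of random matrices as in Naor et al. (2013). The lower bounds use the graphs of Margulis (1982) and a comparison of parity systems as in O'Donnell et al. (2014).

## 3 Comparing Two Outlooks

### 3.1 Problem Setting

There are $c$ classes and $m$ outlooks in $\mathbb R^d$, with $d\ge2$. Each outlook supplies $n$ i.i.d. samples from each class, and all samples are independent. Subscripts index classes and superscripts index outlooks.

**Assumption 1.** There are matrices $0\preceq\Sigma_i\preceq I$ and orthogonal matrices $R^{(j)}$ such that class $i$ of outlook $j$ has covariance $R^{(j)}\Sigma_iR^{(j)T}$. Every centered sample $z$ satisfies $\mathbb E[|z|^2zz^T]\preceq3dI$.

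The means are arbitrary, and the higher moments may differ between outlooks. Gaussian classes with these covariances satisfy the last condition automatically.

Write $\tau=\mathrm{tr}/d$ and $\|X\|_2=\tau(X^*X)^{1/2}$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A contraction is a matrix with $\|X\|\le1$. For tuples $A=(A_1,\dots,A_c)$ and $B=(B_1,\dots,B_c)$, define

$$\Delta(A,B)=\min_R\Big(\frac1c\sum_{i=1}^c\|RA_iR^*-B_i\|_2^2\Big)^{1/2}.$$

Here $R$ is orthogonal in the real case and unitary in the complex case.

We call $(n,m)$ *sufficient for accuracy $\epsilon$* if some estimator achieves $\Delta(\hat\Sigma,\Sigma)\le\epsilon$ with probability at least $2/3$ on every instance of Assumption 1. The goal is the shared tuple $\Sigma$. We do not estimate the rotations of the individual outlooks.

### 3.2 Matching invariant moments

For a word $w=(i_1,\dots,i_k)$, put $A_w=A_{i_1}\cdots A_{i_k}$. The number $\tau(A_w)$ is unchanged by a common rotation. Two outlooks can therefore compare these numbers before any mapping is known.

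To see why short words carry enough information, consider a random product of the unitaries $e^{\mathrm iA_i}$ as a vector in dimension $d^2$. Its second moment matrix has entropy at most $2\log d$. Within $O(\log d)$ steps, some step adds little entropy, so the matrix is then almost invariant under each generator.

Word traces determine the inner products between these random products. If two tuples have matching traces, the almost invariant matrix can be carried from one to the other. This gives a fractional version of a rotation, which we then round to a true rotation.

## 4 Extension to Multiple Outlooks

Every outlook gives unbiased estimates of the same word traces, so the estimates can be averaged without alignment.

**Algorithm 1** *Pooling invariant moments*

**Input:** a word length $L\le n/2$.

1. Set $b=\lfloor n/(2L)\rfloor$. In each class and outlook, form $L$ disjoint groups of $b$ sample pairs.
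2. Let $S^{(j)}_{i,t}$ be the average of $\frac12(x-x')(x-x')^T$ over the pairs in group $t$.
3. For each word $w=(i_1,\dots,i_k)$ with $1\le k\le L$, compute
$$\hat\tau_w=\frac1m\sum_{j=1}^m\tau\big(S^{(j)}_{i_1,1}\cdots S^{(j)}_{i_k,k}\big).$$

**Output:** a tuple with $0\preceq\hat\Sigma_i\preceq I$ that minimizes $\max_w|\tau(\hat\Sigma_w)-\hat\tau_w|$.

*Remark 1.* The minimum exists by compactness. We do not claim that it can be found efficiently.

*Remark 2.* For centered Gaussian classes, $\Delta(\hat\Sigma,\Sigma)\le\epsilon$ gives one rotation under which the average squared 2-Wasserstein distance is at most $\epsilon d$. This follows from $\|\sqrt A-\sqrt B\|_F^2\le\|A-B\|_*\le d\|A-B\|_2$.

## 5 Analysis

We first state the matrix theorem and then derive the sample complexity of pooling.

### 5.1 An approximate Specht theorem

**Theorem 1.** *There are absolute constants $C,\alpha>0$ with the following property. Let $A$ and $B$ be $c$-tuples of self-adjoint $d\times d$ contractions, over $\mathbb R$ or $\mathbb C$, and let $L\ge1$ be an integer. If*

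$$|\tau(A_w)-\tau(B_w)|\le e^{-L}$$

*for every word of length at most $L$, then*

$$\Delta(A,B)\le C\Big(\frac{\log d}{L}\Big)^{\alpha}.$$

The proof is in A.1. For fixed $c$ and accuracy, the hypothesis involves polynomially many traces, each to inverse polynomial precision. The exponent $\alpha$ that we obtain is small.

### 5.2 Sample complexity bounds

**Theorem 2.** *Suppose that Assumption 1 holds, and let $\epsilon,\eta\in(0,1)$. Put $L=\lceil(C/\epsilon)^{1/\alpha}\log d\rceil$, with the constants of Theorem 1. If*

$$n\ge2L,\qquad m\ge\frac4\eta\Big(15c\Big(1+\frac{32dL}{n}\Big)\Big)^{L},$$

*then Algorithm 1 achieves $\Delta(\hat\Sigma,\Sigma)\le\epsilon$ with probability at least $1-\eta$.*

**Theorem 3.** *There are absolute constants $\epsilon_0,\kappa>0$ such that the following hold for $c=2$ and all large $d$.*

*(a) There are tuples $A^\pm$ with $0\preceq A_i^\pm\preceq I$ and $\Delta(A^+,A^-)\ge5\epsilon_0$ whose word traces agree exactly up to length $\kappa\log d$.*

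*(b) If $n\le\kappa\log d$, no pair $(n,m)$ is sufficient for accuracy $\epsilon_0$.*

*(c) If $n\le d/\log d$, accuracy $\epsilon_0$ requires $m\ge(d/n)^{\kappa\log d}$.*

*(d) Fix $\gamma\in(0,1)$, and let $d$ be large in terms of $\gamma$. If $n\le d^{1-\gamma}$, accuracy $\epsilon_0$ requires $m\ge d^{\kappa\gamma^2\log d}$ even when the classes are known to be Gaussian.*

The proofs are in A.2 and A.3. Adding standard Gaussian classes extends the lower bounds to any $c\ge2$, at accuracy $\epsilon_0\sqrt{2/c}$. Hence, for fixed $c\ge2$ and fixed $\epsilon\le\epsilon_0\sqrt{2/c}$, the least sufficient number of outlooks is

$$m=(d/n)^{\Theta(\log d)}\qquad\text{for}\quad C_\epsilon\log d\le n\le d/\log d.$$

By part (d), the same formula holds for Gaussian classes when $C_\epsilon\log d\le n\le d^{1-\gamma}$.

Logarithmic outlooks cannot recover arbitrary distributions in full.

**Theorem 4.** *There is $\kappa>0$ such that, for all large $d$, two tasks with two classes in the ball of radius 2 have the following properties. Under any rotation, some class is at 1-Wasserstein distance at least $1/210$ from its counterpart. Yet, for a suitable random choice of the rotations, outlooks with $n\le\kappa d$ have the same law under both tasks.*

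The proof is in A.4.

## 6 Future Work

The optimal exponent in Theorem 1 remains open, as does an efficient replacement for the last step of Algorithm 1. Theorem 3(b) uses non-Gaussian classes, so Gaussian classes might permit even smaller outlooks. It would also be interesting to know whether the linear bound of Theorem 4 is close to optimal.

## References

- Aliakbarpour, Bairaktari, Brown, Smith, Srebro and Ullman. Metalearning with very few samples per task. arXiv:2312.13978, 2023.
- Allen-Zhu, Garg, Li, Oliveira and Wigderson. Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing. *STOC*, 2018.
- Bandeira, Blum-Smith, Kileel, Niles-Weed, Perry and Wein. Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.* 66, 2023.
- Bogdanov, Obata and Trevisan. A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*, 2002.
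- Bourgain and Gamburd. Uniform expansion bounds for Cayley graphs of $SL_2(\mathbb F_p)$. *Ann. Math.* 167, 2008.
- Carlen and Lieb. Remainder terms for some quantum entropy inequalities. *J. Math. Phys.* 55, 2014.
- Chizewer, Everett, Mithal and Qiao. Random tensor isomorphism under orthogonal and unitary actions. arXiv:2603.27128, 2026.
- Connes. Classification of injective factors. *Ann. Math.* 104, 1976.
- Gerasimova, Horn and Sergeichuk. Simultaneous unitary equivalences. arXiv:1112.4446, 2011.
- Han, Rigollet and Stepaniants. Covariance alignment: from maximum likelihood estimation to Gromov–Wasserstein. arXiv:2311.13595, 2023.
- Harel and Mannor. Learning from multiple outlooks. *ICML*, 2011.
- Harris. Banach algebras with involution and Möbius transformations. *J. Funct. Anal.* 11, 1972.
- Jing. Unitary and orthogonal equivalence of sets of matrices. arXiv:1504.06790, 2015.
- Jung. Amenability, tubularity, and embeddings into $\mathcal R^\omega$. *Math. Ann.* 338, 2007.
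- Kaimanovich and Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.* 11, 1983.
- Kong and Valiant. Spectrum estimation from samples. *Ann. Statist.* 45, 2017.
- Marcoux, Sarkowicz and Zhang. Kaplansky's problem and unitary orbits in matrix amplifications. arXiv:2508.13834, 2025.
- Margulis. Explicit constructions of graphs without short cycles and low density codes. *Combinatorica* 2, 1982.
- Naor, Regev and Vidick. Efficient rounding for the noncommutative Grothendieck inequality. *STOC*, 2013.
- O'Donnell, Wright, Wu and Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. *SODA*, 2014.
- Pappacena. An upper bound for the length of a finite-dimensional algebra. *J. Algebra* 197, 1997.
- Pearcy. A complete set of unitary invariants for operators generating finite $W^*$-algebras of type I. *Pacific J. Math.* 12, 1962.
- Popescu. Characteristic functions for infinite sequences of noncommuting operators. *J. Operator Theory* 22, 1989.
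- Powers and Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16, 1970.
- Procesi. The invariant theory of $n\times n$ matrices. *Adv. Math.* 19, 1976.
- Pumir, Singer and Boumal. The generalized orthogonal Procrustes problem in the high noise regime. arXiv:1907.01145, 2019.
- Shitov. An improved bound for the lengths of matrix algebras. *Algebra Number Theory* 13, 2019.
- Specht. Zur Theorie der Matrizen II. *Jahresber. Deutsch. Math.-Verein.* 50, 1940.

## A Appendix

Below, $C$ denotes an absolute constant that may change from line to line.

### A.1 Proof of Theorem 1

Regard $A$ and $B$ as acting on two separate spaces. For a map $X$ from the first space to the second, put $\partial_iX=XA_i-B_iX$. Define $\partial_i$ in the same way for maps between any two of these spaces, using the tuples of the domain and the range. Then

$$\partial_i(XY)=(\partial_iX)Y+X\partial_iY,\qquad \partial_i(X^*)=-(\partial_iX)^*.$$

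We omit $i$, and the norm of an expression containing $\partial$ means the root mean square over $i$. In particular, $\|\partial X\|_2\le2\|X\|_2$ and $\Delta(A,B)=\min_R\|\partial R\|_2$.

A *coupling* is a finite family $(K_k)$ of maps from the first space to the second with

$$\sum_kK_k^*K_k=I,\qquad\sum_kK_kK_k^*=I.$$

Its *cost* is $(\sum_k\|\partial K_k\|_2^2)^{1/2}$. We need three lemmas. The first constructs a coupling, and the other two round it.

**Lemma 5** (Short words give a coupling). *Under the hypothesis of Theorem 1, if $L\ge32\log d$, there is a coupling of cost at most $C\sqrt{\log d/L}$. It can be taken real when $A$ and $B$ are real.*

*Proof.* For density matrices, write $S(\rho)=-\mathrm{tr}\,\rho\log\rho$ and $S(\rho\|\sigma)=\mathrm{tr}\,\rho(\log\rho-\log\sigma)$. We use the inequalities

$$\|\sqrt\rho-\sqrt\sigma\|_F^2\le\|\rho-\sigma\|_*,\qquad\|\sqrt\rho-\sqrt\sigma\|_F^2\le S(\rho\|\sigma).\tag{1}$$

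The first is due to Powers and Størmer (1970). The second follows from $S(\rho\|\sigma)\ge-2\log\mathrm{tr}\sqrt\rho\sqrt\sigma$; see Carlen and Lieb (2014).

Put $\ell=\lfloor L/16\rfloor$, so that $\ell\ge L/32\ge\log d$. Let $U_0=I$ and $U_i=e^{\mathrm iA_i}$, with weights $\pi_0=1/2$ and $\pi_i=1/(2c)$. Extend $U$ and $\pi$ multiplicatively to words in $\{0,\dots,c\}$.

Let $\mathcal E$ be the space of complex $d\times d$ matrices with inner product $\tau(X^*Y)$, and let $\Lambda_i$ be left multiplication by $U_i$. Let $F_t$ be the map into $\mathcal E$ whose columns are $\sqrt{\pi_w}\,U_w$, for $|w|=t$. Then $\rho_t=F_tF_t^*$ is a density matrix, and

$$\rho_{t+1}=\sum_{i=0}^c\pi_i\Lambda_i\rho_t\Lambda_i^*.$$

Primes denote the same objects for $B$.

*Almost invariance.* Since $0\le S(\rho_t)\le2\log d$, some $t<\ell$ satisfies

$$\sum_i\pi_iS(\Lambda_i\rho_t\Lambda_i^*\|\rho_{t+1})=S(\rho_{t+1})-S(\rho_t)\le\frac{2\log d}{\ell}.$$

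Fix this $t$, and put $h_i=\|\Lambda_i\sqrt{\rho_t}\Lambda_i^*-\sqrt{\rho_{t+1}}\|_F$. By (1),

$$\frac1c\sum_{i=1}^c\|[\Lambda_i,\sqrt{\rho_t}]\|_F^2\le\frac1c\sum_{i=1}^c(h_i+h_0)^2\le4\sum_{i=0}^c\pi_ih_i^2\le\frac{8\log d}{\ell}.\tag{2}$$

*Comparing Gram matrices.* The density matrix $G=F_{t+1}^*F_{t+1}$ has entries $\sqrt{\pi_v\pi_w}\,\tau(U_v^*U_w)$. Each $U_v^*U_w$ is a product of at most $2\ell$ exponentials. In its Taylor series, the coefficients of the words of length $k$ have total modulus at most $(2\ell)^k/k!$. Its normalized traces for $A$ and $B$ therefore differ by at most

$$e^{2\ell-L}+2\sum_{k>L}\frac{(2\ell)^k}{k!}\le e^{2\ell-L}+2e^{2e\ell-L}\le3e^{-10\ell}.$$

Thus $\|G-G'\|_F\le3e^{-10\ell}$. Since $G-G'$ has rank at most $2d^2$, we get $\|G-G'\|_*\le\omega:=5e^{-9\ell}$.

Choose a unitary $\Phi$ on $\mathcal E$ that minimizes $\|\Phi F_{t+1}-F'_{t+1}\|_F$. By polar decomposition and (1),

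$$\|\Phi F_{t+1}-F'_{t+1}\|_F^2=2-2\|\sqrt G\sqrt{G'}\|_*\le\|\sqrt G-\sqrt{G'}\|_F^2\le\omega.$$

Splitting the columns by their first letter gives $\sum_i\pi_ir_i^2\le\omega$, where $r_i=\|\Phi\Lambda_iF_t-\Lambda_i'F_t'\|_F$. Moreover,

$$\|(\Phi\Lambda_i-\Lambda_i'\Phi)\sqrt{\rho_t}\|_F=\|(\Phi\Lambda_i-\Lambda_i'\Phi)F_t\|_F\le r_i+r_0.$$

Together with (2), this shows that $J=\Phi\sqrt{\rho_t}$ satisfies

$$\Big(\frac1c\sum_{i=1}^c\|J\Lambda_i-\Lambda_i'J\|_F^2\Big)^{1/2}\le\sqrt{\frac{8\log d}{\ell}}+2\sqrt\omega.\tag{3}$$

*Extracting the family.* Identify $\mathcal E$ with $\mathbb C^d\otimes\mathbb C^d$, so that $\Lambda_i=U_i\otimes I$. Write $J=d^{-1/2}\sum_{a,b}K_{ab}\otimes e_ae_b^*$. All the products $U_w$ and $U'_w$ are unitary, so $\rho_t$ and $\rho_t'$ have partial trace $I/d$ over the second factor. Hence $\sum K_{ab}^*K_{ab}=I$, and $H=\sum K_{ab}K_{ab}^*$ satisfies

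$$\tau|H-I|\le\|\Phi\rho_t\Phi^*-\rho_t'\|_*\le2r_0\le3\sqrt\omega.$$

For $x,y\in[-1,1]$ we have $|x-y|\le2|e^{\mathrm ix}-e^{\mathrm iy}|$. In eigenbases of $A_i$ and $B_i$, this gives $\|\partial_iK\|_2\le2\|KU_i-U_i'K\|_2$. So the cost of $(K_{ab})$ is at most twice the bound in (3).

*Correcting the marginals.* Replace each $K_{ab}$ by $\max(H,I)^{-1/2}K_{ab}$. The total squared change is $\tau((\sqrt H-I)_+^2)\le3\sqrt\omega$. The sums $\sum K^*K$ and $\sum KK^*$ become $I-P$ and $I-Q$, where $P,Q\succeq0$ and $\tau(P)=\tau(Q)\le3\sqrt\omega$.

If $P\ne0$, add the matrices $Q^{1/2}e_ae_b^*P^{1/2}/\sqrt{\mathrm{tr}P}$, whose total squared norm is $\tau(P)$. The result is a coupling, and the two corrections add at most $C\omega^{1/4}$ to the cost. This proves the bound.

If $A$ and $B$ are real, replace each member by its real and imaginary parts. This preserves both sums and the cost. ∎

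For a map $X$ from the first space to the second with $\|X\|<1$, define

$$D=(I-X^*X)^{1/2},\qquad E=(I-XX^*)^{1/2},$$

$$\delta(X)=\tau(D^2),\qquad W(X)=\|E^{-1}\partial X\|_2+\|(\partial X)D^{-1}\|_2.$$

Note that $XD=EX$, and that $D$ and $E$ have the same spectrum.

**Lemma 6** (One rounding step). *Suppose there is a coupling of cost $\epsilon$. For every $X$ with $\|X\|<1$, there is $X'$ over the same field such that*

$$I-X'^*X'\succeq\tfrac7{16}D^2,\qquad\delta(X')\le\tfrac{511}{512}\delta(X),\qquad W(X')\le C\Big(W(X)+\frac{\epsilon}{1-\|X\|}\Big).$$

*Proof.* Write $\delta=\delta(X)$ and $W=W(X)$. The product rule and $XD=EX$ give

$$\|E^{-1}\partial(E^2)\|_2\le W,\qquad\|\partial(D^2)D^{-1}\|_2\le W.\tag{4}$$

The same bounds hold without the inverse factors.

We will take $X'=X+END$ with $\|N\|\le1/4$. Then

$$I-X'^*X'=D(I-X^*N-N^*X-N^*E^2N)D\succeq\tfrac7{16}D^2,$$

and likewise $I-X'X'^*\succeq\frac7{16}E^2$. Since inversion reverses the order of positive matrices,

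$$W(X')\le2\big(\|E^{-1}\partial X'\|_2+\|(\partial X')D^{-1}\|_2\big).\tag{5}$$

**Case 1: $\tau(D^2-D^4)\ge\delta/12$.** Take $N=X/4$, so that $X'=X+E^2X/4=X+XD^2/4$. An eigenvalue $y$ of $D^2$ becomes

$$1-(1-y)(1+y/4)^2\le y-y(1-y)/2.$$

Thus $\delta(X')\le\frac{23}{24}\delta$. Equations (4) and (5) give $W(X')\le CW$.

**Case 2: $\tau(D^2-D^4)<\delta/12$.** We construct a family with marginals $D^2$ and $E^2$, and add a random combination of its members to $X$.

Consider formal series $f=\sum_wf_w\zeta^w$ in noncommuting variables $\zeta_k$ that commute with the matrix coefficients. Put $\|f\|_2^2=\sum_w\|f_w\|_2^2$, and let $\partial$ act on the coefficients. For $U=\sum_kK_k\zeta_k$, both left and right multiplication by $U$ are isometries, and $\|\partial U\|_2=\epsilon$. Define

$$V=U(I+X^*U)^{-1}=(I+UX^*)^{-1}U,\qquad Y=EVD.$$

*Marginals of $Y$.* Given $f$ of finite norm, let $h=(I+X^*U)^{-1}Df$, which has finite norm because $\|X\|<1$. Then

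$$\begin{pmatrix}X&E\\D&-X^*\end{pmatrix}\begin{pmatrix}f\\Uh\end{pmatrix}=\begin{pmatrix}(X+Y)f\\h\end{pmatrix}.$$The block matrix is unitary and $\|Uh\|_2=\|h\|_2$. So left multiplication by $X+Y$ is an isometry. The same argument with rows applies to right multiplication. In particular, multiplication by $Y$ on either side has norm at most 2. Since $Y$ has no constant term, testing on constant $f$ gives

$$\sum_wY_w^*Y_w=D^2,\qquad\sum_wY_wY_w^*=E^2.\tag{6}$$

*Cost of $EYD$.* For homogeneous $f$,

$$\|E(I+UX^*)^{-1}f\|_2\le\|f\|_2,\qquad\|f(I+X^*U)^{-1}D\|_2\le\|f\|_2.\tag{7}$$

For the first inequality, the series $f^{(a)}=(-UX^*)^af$ have distinct degrees, and the identities $\|Ef^{(a)}\|_2^2=\|f^{(a)}\|_2^2-\|f^{(a+1)}\|_2^2$ telescope. The second is symmetric. It follows that $\|EVf\|_2$ and $\|fVD\|_2$ are at most $\|f\|_2$ for constant $f$.

The product rule gives

$$E(\partial V)D=E(I+UX^*)^{-1}(\partial U)(I+X^*U)^{-1}D-\big(EV\,\partial(X^*)E^{-1}\big)Y.$$

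By (7), the first term has norm at most $\epsilon/(1-\|X\|)$ and the second at most $2W$. Put $T=EYD=E^2VD^2$. Using (4) and (7) for the two outer factors, we obtain

$$\|\partial T\|_2\le b:=4W+\frac{\epsilon}{1-\|X\|}.$$

*A random update.* Let $\Xi=\sum_w\xi_wT_w$, with independent real standard Gaussians $\xi_w$. Then $\mathbb E\|\partial\Xi\|_2^2\le b^2$. By (6), $\mathbb E\Xi^*\Xi\preceq D^2$ and $\mathbb E\Xi\Xi^*\preceq E^2$.

In Wick's formula for $\mathbb E\tau((\Xi^*\Xi)^2)$, each noncrossing pairing contributes at most $\delta$. So does the crossing pairing, because

$$\sum_{v,w}|\tau((T_v^*T_w)^2)|\le\sum_{v,w}\|T_v^*T_w\|_2^2=\tau\big((\mathbb E\Xi\Xi^*)^2\big)\le\delta.$$

Obtain $Z$ from $\Xi$ by replacing each singular value $s$ with $\min(s,1)$. Since $(s-1)_+\le s^2/4$,

$$\mathbb E\|\Xi-Z\|_2^2\le3\delta/16.$$

Also $\|\partial Z\|_2\le\|\partial\Xi\|_2$. Indeed, a 1-Lipschitz function $\varphi$ satisfies $\|[\varphi(H),M]\|_F\le\|[H,M]\|_F$ for self-adjoint $H$, as one sees in an eigenbasis of $H$. Apply this to the self-adjoint dilation of $\Xi$, with $M=A_i\oplus B_i$ and $\varphi$ the truncation to $[-1,1]$.

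Next, expand $\sum_w\tau(Y_w^*(I-E^6)Y_w(I-D^6))\ge0$ using (6). Since $y-y^4\le3y(1-y)$ on $[0,1]$, this yields

$$\mathbb E\|E^2\Xi D^2\|_2^2=\sum_w\tau(Y_w^*E^6Y_wD^6)\ge2\tau(D^8)-\delta\ge\delta-6\tau(D^2-D^4)\ge\frac\delta2.$$

By the triangle inequality, $\mathbb E\|E^2ZD^2\|_2^2\ge(1/\sqrt2-\sqrt3/4)^2\delta\ge\delta/16$.

Take $X'=X+E^2ZD^2/4$. The law of $Z$ is symmetric, so $\mathbb E[\delta-\delta(X')]\ge\delta/256$. This decrease never exceeds $\delta$, so it is at least $\delta/512$ with probability at least $1/512$. Meanwhile $\|\partial Z\|_2>23b$ has probability at most $1/529$.

Choose an outcome with $\delta(X')\le\frac{511}{512}\delta$ and $\|\partial Z\|_2\le23b$. By (4), each of $\|E^{-1}\partial(E^2ZD^2)\|_2$ and $\|\partial(E^2ZD^2)D^{-1}\|_2$ is at most $2W+23b$. Equation (5) finishes the proof. ∎

**Lemma 7** (Rounding). *There is an absolute constant $\beta>0$ such that a coupling of cost $\epsilon$ implies $\Delta(A,B)\le C\epsilon^\beta$.*

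*Proof.* Iterate Lemma 6 from $X_0=0$. Then $1-\|X_j\|^2\ge(7/16)^j$ and $\delta(X_j)\le(511/512)^j$. By induction, $W(X_j)\le C_1^j\epsilon$ for an absolute constant $C_1>1$.

An orthogonal or unitary polar factor $R_j$ of $X_j$ satisfies $\|R_j-X_j\|_2^2\le\delta(X_j)$. Therefore

$$\Delta(A,B)\le\|\partial R_j\|_2\le C_1^j\epsilon+2(511/512)^{j/2}.$$

For $0<\epsilon<1$, take $j=\lfloor\log(1/\epsilon)/(2\log C_1)\rfloor$. For $\epsilon=0$, let $j\to\infty$. For $\epsilon\ge1$, use $\Delta\le2$. ∎

*Proof of Theorem 1.* If $L\ge32\log d$, combine Lemmas 5 and 7, with $\alpha=\beta/2$. Otherwise the claim follows from $\Delta\le2$ after enlarging $C$. ∎

### A.2 Proof of Theorem 2

For independent centered samples $z,z'$ from one class and outlook, put $u=(z-z')/\sqrt2$. Assumption 1 gives

$$\mathbb E|u|^2uu^T\preceq\mathbb E(|z|^2+|z'|^2)(zz^T+z'z'^T)\preceq8dI.$$

Since $b\ge n/(4L)$, every matrix $S$ in Algorithm 1 satisfies $\mathbb ES^2\preceq\nu I$, where $\nu=1+32dL/n$.

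The factors in each product are independent, so $\mathbb E\hat\tau_w=\tau(\Sigma_w)$. Taking expectations one factor at a time,

$$\mathbb E\,\tau(S_1\cdots S_k)^2\le\mathbb E\|S_1\cdots S_k\|_2^2\le\nu^k.$$

There are at most $(2c)^L$ words. By Chebyshev's inequality, the probability that some estimate has error above $e^{-L}/2$ is at most $4(2e^2c\nu)^L/m\le\eta$.

Outside this event, $\Sigma$ has objective value at most $e^{-L}/2$, and hence so does $\hat\Sigma$. Their word traces up to length $L$ differ by at most $e^{-L}$. Theorem 1 gives $\Delta(\hat\Sigma,\Sigma)\le\epsilon$. ∎

### A.3 Proof of Theorem 3

We first construct two signings of a graph without short cycles. Let

$$s_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad s_2=\begin{pmatrix}1&0\\2&1\end{pmatrix}.$$

These matrices freely generate a subgroup of $SL_2(\mathbb Z)$. For large primes $p$, their reductions generate $\Gamma=SL_2(\mathbb F_p)$, and the Cayley graphs form an expander family. This follows from Selberg's theorem; see also Bourgain and Gamburd (2008). Equivalently, every orthogonal representation $\pi$ of $\Gamma$ without nonzero fixed vectors satisfies

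$$|v|^2\le C\sum_{j=1}^2|\pi(s_j)v-v|^2.\tag{8}$$

Let $\lambda_\pm$ be left translation on the real functions on $\Gamma$ with $f(-x)=\pm f(x)$. In bases indexed by $\Gamma/\{\pm I\}$, the matrix $\lambda_+(s)$ is a permutation matrix, and $\lambda_-(s)$ is a signing of it.

Let $S^\pm$ be the symmetric $4\times4$ block matrix whose nonzero upper blocks are

$$S^\pm_{12}=S^\pm_{13}=S^\pm_{14}=I,\qquad S^\pm_{23}=\lambda_\pm(s_1),\qquad S^\pm_{24}=\lambda_\pm(s_2).$$

These are signed adjacency matrices of one graph with $d_0=2|\Gamma|$ vertices, $5d_0/4$ edges and maximum degree 3. Define

$$M_1^\pm=\tfrac14\mathrm{diag}(1,2,3,4)\otimes I,\qquad M_2^\pm=\tfrac16\big(\mathrm{diag}(3,3,2,2)\otimes I+S^\pm\big).$$

All these matrices lie between $0$ and $I$.

**Lemma 8.** *The graph has no cycle shorter than $g=\lfloor\log_3(p-1)\rfloor$. The tuples $M^\pm$ have equal traces for words shorter than $g$. Every matrix $X$ satisfies*

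$$\|X\|_F^2\le C\sum_{i=1}^2\|XM_i^+-M_i^-X\|_F^2.\tag{9}$$

*Proof.* A cycle of length $k$ projects to a nonbacktracking closed walk on the four blocks. It gives a nontrivial reduced word in $s_1,s_2$, of length at most $k$, that equals $\pm I$ modulo $p$. The integer entries of this word have modulus at most $3^k$. If $3^k<p-1$, the word equals $\pm I$ over the integers, contradicting freeness.

A closed walk of length less than $g$ therefore lies in a tree and uses each edge an even number of times. Its weight does not depend on the signs. This proves the claim about traces.

Let $r^2$ be the sum in (9). The term $i=1$ bounds the off-diagonal block part of $X$ by $4r$ in Frobenius norm. So the diagonal part $X_0=\mathrm{diag}(X_1,\dots,X_4)$ satisfies $\|X_0S^+-S^-X_0\|_F\le Cr$.

The first block row gives $\|X_a-X_1\|_F\le Cr$. The second then gives $\|X_1\lambda_+(s_j)-\lambda_-(s_j)X_1\|_F\le Cr$ for $j=1,2$. In the representation $X\mapsto\lambda_-(s)X\lambda_+(s)^{-1}$, the element $-I$ acts as $-1$, so there is no nonzero fixed vector. Now (8) gives $\|X_1\|_F\le Cr$, which proves (9) for real $X$. The complex case follows by taking real and imaginary parts. ∎

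*Proof of part (a).* Fix $\theta\in(0,1/2]$. For large $d$, Bertrand's postulate gives a prime with $d_0\le d^\theta$ and $(\theta/4)\log d\le g\le\log d$.

Let $A^\pm$ be the direct sum of $\lfloor3d/(4d_0)\rfloor$ copies of $M^\pm$, padded with zeros to dimension $d$. The copies occupy $d_1\in[0.7d,0.75d]$ coordinates.

The corresponding $d_1\times d_1$ corner of an orthogonal or unitary matrix has squared Frobenius norm at least $2d_1-d\ge0.4d$. Summing (9) over its $d_0\times d_0$ blocks gives $\Delta(A^+,A^-)\ge5\epsilon_0$ for an absolute constant $\epsilon_0>0$. Taking $\theta=1/2$ proves (a). ∎

In the remaining parts we draw the outlook rotations independently at random. An estimator with accuracy $\epsilon_0$ distinguishes two tuples at distance greater than $2\epsilon_0$. So the two laws of the full data must have total variation distance at least $1/3$.

*Proof of parts (b) and (c).* Keep $\theta=1/2$. The union of the graph copies has $q=5d_1/4\in[3d/4,d]$ edges, with signs $\sigma^\pm_{uv}$. Define the samples as follows, multiplying each by an independent fair sign.

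- Class 1 is $\sqrt{d(A_1^\pm)_{uu}}\,e_u$, for a uniform coordinate $u$.
- Class 2 is $\sqrt{q/6}\,(e_u+\sigma^\pm_{uv}e_v)$, for a uniform edge $uv$.

The covariances are $A_1^\pm$ and $A_2^\pm$. Every sample has squared norm at most $d$, so Assumption 1 holds.

Rotate each outlook by a uniform diagonal sign matrix, and condition on its sampled coordinates and edges. If these edges form a forest, the two signings on them differ by a choice of vertex signs. The random rotation and the sample signs absorb that choice, so the conditional laws coincide. This always happens for $n<g$, which proves (b).

There are at most $3^kd$ cycles of length $k$, and each is fully sampled with probability at most $(n/q)^k$. For $n\le d/8$, the total variation distance of the full data is therefore at most

$$md\sum_{k\ge g}(4n/d)^k\le2md(4n/d)^g.$$

Hence $m\ge(d/(4n))^g/(6d)$. For $n\le d/\log d$ and large $d$, this is at least $(d/n)^{g/4}$, which proves (c). ∎

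*Proof of part (d).* Take $\theta=\gamma/4$. Use centered Gaussian classes with covariances $I-A_i^\pm/2$, and Haar rotations. The two tuples are at distance at least $5\epsilon_0/2$.

We change the copies of $M^+$ into $M^-$ one at a time. For one change, consider that copy together with the padding coordinates, a space of dimension $N\ge d/4$. We may insert a Haar rotation of this space before the global rotation. The other coordinates are independent of this space and have the same law in both cases. It therefore suffices to compare the two Haar mixtures on $\mathbb R^N$.

Put $H_i^\pm=\frac12M_i^\pm\oplus0$. Let $f_\pm$ be the densities of these mixtures for one outlook, relative to standard Gaussian data. Gaussian integration gives, for $a,b\in\{+,-\}$,

$$\langle f_a,f_b\rangle=\mathbb E_R\,k_{ab}(1),\qquad k_{ab}(z)=\prod_{i=1}^2\det(I-zH_i^aRH_i^bR^T)^{-n/2}.$$

The matrices $H_i^aRH_i^bR^T$ have eigenvalues in $[0,1/4]$. So each $k_{ab}$ has nonnegative Taylor coefficients, and its series converges uniformly in $R$ at $z=1$.

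The expected coefficient of $z^j$ is an orthogonally invariant polynomial of degree $j$ in $H^a$. By the first fundamental theorem for the orthogonal group (Procesi, 1976), it is a polynomial in traces of words of length at most $j$. For $j<g$, it is thus independent of $a$. These terms cancel in $\|f_+-f_-\|_{L^2}^2$. Dropping the remaining cross terms, which are nonpositive, we get

$$\|f_+-f_-\|_{L^2}^2\le\mathbb E\,t_++\mathbb E\,t_-,$$

where $t_a$ is the sum of the coefficients of $k_{aa}$ in degrees at least $g$.

Fix $a$, and put

$$x=n\sum_i\mathrm{tr}(H_i^aRH_i^aR^T)\le\frac n2\sum_{u,v\le d_0}R_{uv}^2.$$

If $r\ge1$ and $r$ times each of the eigenvalues above is at most $1/2$, then $t_a\le r^{-g}k_{aa}(r)\le r^{-g}e^{rx}$. The choice $r=\max(1,1/(2x))$ is admissible and gives $t_a\le2(2x)^ge^x$. This bound also holds when $x=0$.

Let $\mu=N/(2nd_0^2)\ge d^{\gamma/2}/8$. The moments of $NR_{11}^2$ are at most those of a squared standard Gaussian. By Jensen's inequality,

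$$\mathbb Ee^{\mu x}\le\mathbb Ee^{NR_{11}^2/4}\le\sqrt2.$$

For $\mu\ge2$, we have $(2x)^ge^x\le(4g/\mu)^ge^{\mu x}$. Consequently,

$$\|f_+-f_-\|_{L^2}^2\le6(4g/\mu)^g.$$

There are at most $d$ changes in each of the $m$ outlooks. The total variation distance of the full data is therefore at most $2md(4g/\mu)^{g/2}$. For large $d$, we have $4g/\mu\le d^{-\gamma/4}$ and $g\ge(\gamma/16)\log d$. Part (d) follows. ∎

### A.4 Proof of Theorem 4

We use a standard fact about random parity systems; see Bogdanov et al. (2002). For some $\kappa>0$ and all large $d$, there is a system of equations $x_ux_vx_w=\sigma_{uvw}$ in $d$ sign variables, on distinct triples, with two properties. Any $\kappa d$ of the equations can be satisfied together, and no assignment satisfies more than $2/3$ of them.

To sample the first task, choose an equation uniformly.

- Class 1 is $\pm e_u$, for a uniform variable $u$ of that equation and a fair sign.
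- Class 2 is $a_ue_u+a_ve_v+a_we_w$, for a uniform solution $(a_u,a_v,a_w)$ of that equation.

The second task is defined in the same way, with every right-hand side replaced by 1.

Rotate each outlook by a uniform diagonal sign matrix. If $n\le\kappa d$, the equations sampled for class 2 have a common solution. Multiplying the coordinates by this solution converts the conditional law under one task into that under the other. So the outlook laws coincide.

Now suppose that a rotation $R$ brings both classes of the second task within Wasserstein distance $\eta$ of those of the first. Call $u$ *good* if $Re_u$ is within $1/10$ of a signed basis vector $s_ue_{\phi(u)}$. By orthogonality, $\phi$ is injective on the good variables.

By Markov's inequality, at most a $30\eta$ fraction of the triples contain a variable that is not good. For at most a $40\eta$ fraction, $R(e_u+e_v+e_w)$ is farther than $1/10$ from the support of class 2 of the first task.

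For each remaining triple, the integer point $s_ue_{\phi(u)}+s_ve_{\phi(v)}+s_we_{\phi(w)}$ is within $4/10$ of that support, and so belongs to it. Distinct triples give distinct equations. The assignment $x_{\phi(u)}=s_u$ therefore satisfies at least a $1-70\eta$ fraction of the system. Hence $\eta\ge1/210$. ∎
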